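# How Much Data Does It Take to Certify Gaussian Process Lengthscales? One Bit of Feedback Is Worth $d$ Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process error bounds can be made robust to unknown lengthscales by enclosing the lengthscales in a posterior credible box. The price is a factor $\gamma$ that multiplies up the relative widths of the box over all $d$ input dimensions. We ask how many noisy measurements make $\gamma$ a constant. For the standard radial kernels, the answer depends on how the inputs are chosen. If they are fixed in advance, $d^3$ measurements are necessary and sufficient, up to logarithmic factors. If they may depend on earlier outputs, the answer is $\Theta(d^2\log d)$, and two rounds suffice. More generally, with $N$ measurements and $F\le N$ bits of feedback, the smallest attainable box has side length $(F+N/d)^{-1/2}$, up to logarithmic factors. The optimal design climbs a peak of the unknown function and reads the lengthscales off its flanks. The lower bounds rest on a dimension-free bound for the Fisher information of an arbitrary fixed design.

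## 1 Introduction

Safe learning algorithms often bound the error of a Gaussian process (GP) model by a multiple of its posterior standard deviation (Srinivas et al., 2012; Lederer et al., 2019). Such bounds presuppose the correct lengthscales $\vartheta\in\mathbb R^d$. Capone et al. (2022) remove this requirement. They compute a box $[\vartheta',\vartheta'']$ of posterior probability $1-\delta$ and prove an error bound proportional to $\gamma\,\sigma_{\vartheta'}(x)$, where $\sigma_{\vartheta'}$ is the posterior standard deviation at the lower corner and

$$\gamma^2=\prod_{i=1}^d\frac{\vartheta_i''}{\vartheta_i'}. \tag{1}$$

The factor $\gamma$ stays bounded only if a typical lengthscale is known to relative accuracy $O(1/d)$. Since the box is derived from data, it is natural to ask how much data this takes, and whether it matters how the data are collected. One might expect the second answer to be no, because for a known kernel the posterior covariance does not depend on the outputs. We show that reacting to the outputs saves a factor of $d$.

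**Related work.** Data-derived hyperparameter sets are also used in multi-task safe optimization (Lübsen & Eichler, 2025). We know of no analysis of their size as a function of $N$ and $d$.

Rates for estimating covariance parameters are available in fixed dimension (Mardia & Marshall, 1984; Bachoc, 2014), and designs that maximize Fisher information have been computed numerically (Zhu & Stein, 2005). The closest sharp result is that of Qaqish et al. (2026), who find the minimax rate for the single lengthscale of an isotropic Gaussian kernel on a bounded domain. Their inputs do not depend on the outputs, and their constants depend on the dimension. In high dimension, Tang et al. (2026) show how a given design can leave combinations of lengthscales unidentified.

Active learning of hyperparameters was studied by Krause & Guestrin (2007), who bound the advantage of sequential designs under an entropy criterion. Garnett et al. (2014) pose the problem of actively learning one lengthscale per coordinate and evaluate a method empirically. To our knowledge, neither the optimal dependence on $d$ nor a polynomial separation between adaptive and fixed designs was known for this problem.

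**Our contribution.** We prove lower bounds that hold for every design, and give designs that match them as follows, with constant factors omitted.

| Inputs | Smallest side length | Measurements needed for $\gamma\le2$ |
|---|---|---|
| Fixed in advance | between $\sqrt{d/(N\log d)}$ and $\sqrt{d\log d/N}$ | between $d^3/\log d$ and $d^3\log d$ |
| Adaptive | $\sqrt{\log d/N}$ | $d^2\log d$ |

We also determine the trade-off between the two rows in terms of the number of feedback bits. For the Gaussian kernel with small noise, our lower bound is attained along the whole trade-off, logarithms included. The results limit the accuracy of any lengthscale estimator, so they do not depend on the particular form of (1).

## 2 Gaussian Processes

We observe $y_j=f(x_j)+\varepsilon_j$ for $j=1,\dots,N$, with inputs $x_j\in\mathcal X\subseteq\mathbb R^d$ and independent noise $\varepsilon_j\sim\mathcal N(0,\sigma_n^2)$ of known variance. The data are $\mathcal D=(X,y)$. We write $K_\vartheta$ for the kernel matrix of $X$ and $\Sigma_\vartheta=K_\vartheta+\sigma_n^2\mathbf I$.

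**Assumption 2.1 (Kernel).** For a probability measure $\nu$ on $(0,\infty)$,

$$k_\vartheta(x,x')=\phi\Big(\sum_{i=1}^d\frac{(x_i-x_i')^2}{\vartheta_i^2}\Big),\qquad \phi(t)=\int e^{-\xi t/2}\,\nu(d\xi).$$

These are exactly the continuous radial correlation functions that vanish at infinity and are valid in every dimension (Schoenberg, 1938). They include the Gaussian, Matérn and rational quadratic kernels. We call $\phi$ *rapidly decaying* if $\phi(t)=O(t^{-q})$ for every $q$, as holds for the first two.

**Assumption 2.2 (Hyperprior).** The lengthscales have a density $p$ on $\Theta=[a,b]^d$, where $0<a<b$, and changing one coordinate changes $p$ by a factor of at most $A$. Given $\vartheta$, the function $f$ is a centered GP with kernel $k_\vartheta$.

Uniform and log-uniform hyperpriors qualify.

**Assumption 2.3 (Polynomial regime).** For a fixed integer $\kappa\ge4$, we have $N\le d^\kappa$ and $d^{-\kappa}\le\sigma_n\le1$.

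Throughout, $c$ and $C$ are positive constants that depend only on $\phi,a,b,A,\kappa,\delta$ and may change from line to line. The theorems hold for all $d\ge C$.

### 2.1 Choosing Inputs

A *design rule* selects each $x_j$ as a measurable function of $y_1,\dots,y_{j-1}$ and an independent random seed. It uses at most $F$ *bits of feedback* if, for each seed, the list $X$ can take at most $2^F$ values. The case $F=0$ comprises all *fixed designs*, including grids, Latin hypercubes and i.i.d. inputs. The case $F=\infty$ imposes no restriction.

Under every rule, the posterior is $p(\vartheta\mid\mathcal D)\propto p(\vartheta)\,\mathcal N(y;0,\Sigma_\vartheta)$. Following Capone et al. (2022), for $\delta\in(0,1)$ we let $\mathcal P_\delta$ be the set of boxes $[\vartheta',\vartheta'']\subseteq\Theta$ of posterior probability at least $1-\delta$. Their method selects a solution of

$$\min_{[\vartheta',\vartheta'']\in\mathcal P_\delta}\ \|\vartheta''-\vartheta'\|_2. \tag{2}$$

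## 3 Sample Complexity of Bounding Hyperparameters

All proofs are given in Appendix A. We first quantify how strongly the law of the data can react to the lengthscales. Let $\Sigma_\vartheta=LL^\top$ be the Cholesky factorization. For a step $w>0$ and the unit vectors $e_i$, define

$$M_i=L^{-1}\Sigma_{\vartheta+we_i}L^{-\top}-\mathbf I,\qquad G=\sum_{i=1}^dM_i^2. \tag{3}$$

**Lemma 3.1.** Let Assumption 2.1 hold. Consider any $d$, any $N$ inputs, $\vartheta\in\Theta$ and $0<w\le a$. Let $\ell\ge2$ satisfy $e^\ell\ge2N\|\Sigma_\vartheta^{-1}\|$. Then

$$\|M_i\|\le Cw\ell,\qquad \|G\|\le Cw^2(d+\ell^2),\qquad \operatorname{tr}G\le Cw^2N\ell^2 .$$

As $w\to0$, the quantity $\operatorname{tr}G/(2w^2)$ tends to the trace of the Fisher information matrix. Hence a fixed design carries total information $O(N\log^2(2N/\sigma_n^2))$ about the lengthscales, however many of them there are.

The average eigenvalue of $G/w^2$ is therefore polylogarithmic, while the largest may be of order $d$. Under a fixed design the whitened data $L^{-1}y$ are isotropic, and the average is what counts. Feedback allows a rule to align the data with the top eigenvectors. The next two theorems show how far this can be taken. Put

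$$n_-=\min\Big\{N,\;F+\frac Nd\Big\},\qquad n_+=\min\Big\{N,\;F+\frac{N\log^2d}d\Big\}+\log^3d .$$

**Theorem 3.2 (Lower bound).** Let Assumptions 2.1–2.3 hold, and consider any input domain and any design rule with at most $F$ bits of feedback. With probability at least $1-C/\log d$, every box in $\mathcal P_\delta$ has at least $d/2$ sides of length at least $c\sqrt{\log d/n_+}$. Every such box satisfies

$$\log\gamma\ \ge\ c\,d\sqrt{\frac{\log d}{n_+}} .$$

**Theorem 3.3 (Upper bound).** Let Assumptions 2.1–2.3 hold with $N\ge4d$. Suppose that $\mathcal X=\mathbb R^d$, or that $\mathcal X\supseteq[-1,1]^d$ and $\phi$ is rapidly decaying. There is a design rule with at most $N$ measurements, $F$ bits of feedback and two rounds for which the following holds with probability at least $1-C/d$. The set $\mathcal P_\delta$ contains a box with all sides at most $C\sqrt{\log d/n_-}$, and every solution of (2) satisfies

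$$\log\gamma\ \le\ C\,d\sqrt{\frac{\log d}{n_-}} .$$

For $N\ge d\log d$, the two bounds differ by a factor $O(\log d)$, and they agree up to a constant once $F\ge N\log^2d/d$. Solving for $N$ answers our question.

**Corollary 3.4.** In the setting of Theorem 3.3, let $N_F$ be the least $N$ for which some rule with at most $F$ bits of feedback achieves $\gamma\le2$ with probability at least $1/2$. Then

$$c\,d^2\log d\le N_\infty\le C\,d^2\log d,\qquad \frac{c\,d^3}{\log d}\le N_0\le C\,d^3\log d .$$

The bounds on $N_0$ also hold for $N_F$ whenever $F\le c\,d^2\log d$.

**Remark 3.5.** The gap is already present for small budgets. With $4d$ adaptive measurements, all $d$ lengthscales are determined to within $O(\sqrt{\log d/d})$. Every fixed design needs $\Omega(d^2/\log^2d)$ measurements to reach this accuracy.

### 3.1 Extension to Small Noise

The logarithms in $n_+$ come from the noise level in Lemma 3.1. The next result shows that they cannot be removed.

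**Theorem 3.6.** Let Assumption 2.2 hold, with $\phi(t)=e^{-t/2}$, $\mathcal X=\mathbb R^d$ and $2d\log d\le N\le d^\kappa$. There is a constant $C_0$ with the following property. If $H$ is an integer with $2\le H\le N/d$, and $0\le\sigma_n^2\le N^{-1}e^{-C_0H}$, then some fixed design yields, with probability at least $1-C/d$, a box in $\mathcal P_\delta$ with all sides at most

$$\frac CH\sqrt{\frac{d\log d}N}.$$

For $\sigma_n=d^{-\kappa}$ we may take $H$ of order $\log d$. The better of the designs in Theorems 3.3 and 3.6 then attains Theorem 3.2 up to a constant for every $F$. In particular, $N_0=\Theta(d^3/\log d)$ in this case.

For $\sigma_n=0$ we may take $H=\lfloor N/d\rfloor$, and $O(d^{5/3}\log^{1/3}d)$ measurements give $\gamma\le2$. So Theorem 3.2 fails without a lower bound on the noise.

### 3.2 Discussion

Every kernel with unit diagonal satisfies $\sigma^2_{\vartheta'}(x)\ge\sigma_n^2/(N+\sigma_n^2)$. For any fixed design with $N\le c\,d^3/\log^3d$, Theorem 3.2 therefore gives $\gamma\sigma_{\vartheta'}(x)>1$ for all $x$, with high probability. Up to that sample size, the certified standard deviation exceeds the prior one everywhere.

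The rates are also minimax rates for estimating $\vartheta$ in the maximum norm. The proof of Theorem 3.3 constructs a confidence box that is valid for each $\vartheta\in\Theta$. The proof of Theorem 3.2 shows that any data-dependent box narrower than the stated bound contains $\vartheta$ with prior-averaged probability $O(1/\log d)$.

In classical sequential design, feedback serves to find the design that is best for the true parameter (Chernoff, 1959). The gain here has a different source, since the trace bound in Lemma 3.1 also applies to a fixed design tuned to the true $\vartheta$.

## 4 A Two-Round Design

Near a high peak, a stationary Gaussian field has the shape of its covariance function, up to fluctuations of order one (Lindgren, 1972). A single measurement on the flank of a peak of height $\sqrt m$ thus reveals a lengthscale to accuracy $1/\sqrt m$. In high dimension, such a peak can be found with $m$ bits of feedback, by combining the signs of $m$ weak correlations. The same device is used to overfit a holdout set in adaptive data analysis (Blum & Hardt, 2015).

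The design consists of well separated *blocks*. Within a block with center $x_0$, we write inputs as $x_0+v/2$ and the corresponding measurement as $y(v)$. Split the coordinates into two halves of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. For each half $I$, fix a reference coordinate $r\in I$ and a set $J$ of $m$ coordinates from the other half. Put $\tau_*=a^2/b^2$ and $T=\lfloor d/2\rfloor$. A block of type $I$ is measured as follows.

1. **Climb.** For each $j\in J$, measure $\Delta_j=y(e_j)-y(-e_j)$. Set $v^\star=m^{-1/2}\sum_{j\in J}\operatorname{sign}(\Delta_j)\,e_j$.
2. **Probe.** Measure $y(v^\star+\sqrt{\tau_*}\,e_i)$ for each $i\in I$, and $y(v^\star+\sqrt\tau\,e_r)$ for each $\tau\in\{1/T,2/T,\dots,1\}$.

Each block costs at most $2d$ measurements and $m$ bits, and all blocks run in parallel. The probes along $e_r$ record the profile of the peak. Comparing the other probes with this profile gives the ratios $\vartheta_i/\vartheta_r$, and the sizes of the $\Delta_j$ fix the common scale.

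## 5 Conclusion

Certifying $d$ lengthscales tightly enough to keep $\gamma$ bounded takes about $d^3$ measurements at inputs fixed in advance, and about $d^2$ with one round of feedback. Further rounds gain at most a constant factor.

We have not determined the exact logarithmic factor for fixed designs at constant noise, nor whether the noise-free exponent $5/3$ is optimal. Our designs also use known signal and noise variances, and lengthscales that do not grow with $d$. Finally, the two-round design visits inputs where $f$ is of order $\sqrt d$. How much of its advantage survives a safety constraint on $f$ is open.

## References

Avron, H., Kapralov, M., Musco, C., Musco, C., Velingker, A., and Zandieh, A. Random Fourier features for kernel ridge regression: Approximation bounds and statistical guarantees. *ICML*, 2017.

Bachoc, F. Asymptotic analysis of the role of spatial sampling for covariance parameter estimation of Gaussian processes. *J. Multivariate Anal.*, 2014.

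Blum, A. and Hardt, M. The Ladder: A reliable leaderboard for machine learning competitions. *ICML*, 2015.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

Capone, A., Lederer, A., and Hirche, S. Gaussian process uniform error bounds with unknown hyperparameters for safety-critical applications. *ICML*, 2022. arXiv:2109.02606.

Chernoff, H. Sequential design of experiments. *Ann. Math. Statist.*, 1959.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.

Garnett, R., Osborne, M. A., and Hennig, P. Active learning of linear embeddings for Gaussian processes. *UAI*, 2014.

Krause, A. and Guestrin, C. Nonmyopic active learning of Gaussian processes: An exploration-exploitation approach. *ICML*, 2007.

Lederer, A., Umlauft, J., and Hirche, S. Uniform error bounds for Gaussian process regression with application to safe control. *NeurIPS*, 2019.

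Lindgren, G. Local maxima of Gaussian fields. *Ark. Mat.*, 1972.

Loh, W.-L. and Lam, T.-K. Estimating structured correlation matrices in smooth Gaussian random field models. *Ann. Statist.*, 2000.

Lübsen, J. O. and Eichler, A. An analysis of safety guarantees in multi-task Bayesian optimization. arXiv:2503.08555, 2025.

Mardia, K. V. and Marshall, R. J. Maximum likelihood estimation of models for residual covariance in spatial regression. *Biometrika*, 1984.

Nayak, A. Optimal lower bounds for quantum automata and random access codes. *FOCS*, 1999.

Qaqish, A., Banerjee, S., and Li, D. Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel. arXiv:2610.10080, 2026.

Schoenberg, I. J. Metric spaces and completely monotone functions. *Ann. of Math.*, 1938.

Srinivas, N., Krause, A., Kakade, S. M., and Seeger, M. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Trans. Inf. Theory*, 2012.

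Tang, W.-T., Muthyala, M., and Paulson, J. A. Isotropic Gaussian processes improve vanilla Bayesian optimization in high dimensions. arXiv:2610.05780, 2026.

Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

Zhu, Z. and Stein, M. L. Spatial sampling design for parameter estimation of the covariance function. *J. Statist. Plann. Inference*, 2005.

## A Proofs

We rely on two published results.

**Lemma A.1** (Tropp, 2012, Lemma 3.4). Independent bounded random symmetric matrices $Y_i$ satisfy $\mathbb E\operatorname{tr}\exp(\sum_iY_i)\le\operatorname{tr}\exp(\sum_i\log\mathbb Ee^{Y_i})$.

**Lemma A.2** (Boucheron et al., 2013, Theorem 5.6). If $g$ is a standard normal vector and $h$ is 1-Lipschitz, then $\mathrm P(|h(g)-\mathbb Eh(g)|\ge t)\le2e^{-t^2/2}$ for all $t>0$.

### A.1 Sensitivity of the Covariance Matrix

The pointwise bound on whitened Fourier features below is the ridge leverage bound of Avron et al. (2017). The trace estimate is modelled on the bound for quantum random access codes (Nayak, 1999).

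**Proof of Lemma 3.1.** Let $g\sim\mathcal N(0,\mathbf I_d)$, $\xi\sim\nu$ and $\zeta\sim\mathrm{Unif}[0,2\pi]$ be independent. Define $\varphi\in\mathbb R^N$ by

$$\varphi_j=\sqrt2\cos\Big(\sqrt\xi\sum_i\frac{g_ix_{j,i}}{\vartheta_i}+\zeta\Big).$$

By Assumption 2.1, $K_\vartheta=\mathbb E\varphi\varphi^\top$. Since $\|\varphi\|^2\le2N$, the vector $u=L^{-1}\varphi$ satisfies

$$\mathbb E\,uu^\top\preceq\mathbf I,\qquad\|u\|^2\le e^\ell. \tag{4}$$

Replacing $\vartheta_i$ by $\vartheta_i+w$ amounts to dividing $g_i$ by $r_i=1+w/\vartheta_i$. The density of $g_i/r_i$ relative to that of $g_i$ is $1+\psi_i$, where $\psi_i=r_ie^{-(r_i^2-1)g_i^2/2}-1$. Therefore

$$M_i=\mathbb E[\psi_i\,uu^\top]. \tag{5}$$

The $\psi_i$ are independent, centered and bounded. With $\epsilon=w/a\le1$ we have $-\frac32\epsilon g_i^2\le\psi_i\le\epsilon$, so $|\psi_i|\le2\epsilon\max\{1,g_i^2\}$.

*Operator norms.* Let $v$ be a unit vector. By (4), $(v^\top u)^2$ is at most $e^\ell$ and has mean at most 1. Hölder's inequality then gives, for every random variable $U\ge0$,

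$$\mathbb E[U(v^\top u)^2]\le e\,(\mathbb EU^\ell)^{1/\ell}. \tag{6}$$

Taking $U=|\psi_i|$ yields $\|M_i\|\le C_1\epsilon\ell$.

For any unit vector $v'$, the Cauchy–Schwarz inequality with (4) and (5) gives $(v'^\top M_iv)^2\le\mathbb E[\psi_i^2(v^\top u)^2]$. Hence

$$v^\top Gv=\sum_i\|M_iv\|^2\le4\epsilon^2\,\mathbb E\big[(d+\|g\|_4^4)(v^\top u)^2\big].$$

The function $\|g\|_4$ is 1-Lipschitz with mean at most $(3d)^{1/4}$. By Lemma A.2, its $L^{4\ell}$ norm is at most $(3d)^{1/4}+C\sqrt\ell$. Now (6) gives $\|G\|\le C\epsilon^2(d+\ell^2)$.

*Trace.* From $e^x\le1+x+x^2e^{|x|}/2$ we obtain $\log\mathbb Ee^{t\psi_i}\le C_2\epsilon^2t^2$ for $|t|\le1/(8\epsilon)$. Choose $\theta=c/(\epsilon^2\ell)$ with $c$ so small that $\theta\|M_i\|\le1/(8\epsilon)$ and $C_2\epsilon^2\theta\le1/2$. Diagonalizing $M_i$ shows that

$$\log\mathbb Ee^{\theta\psi_iM_i}\preceq\tfrac\theta2M_i^2 .$$

Set $Y=\theta\sum_i\psi_iM_i-\frac\theta2G$. Lemma A.1, with $-\frac\theta2G$ as a deterministic summand, gives $\mathbb E\operatorname{tr}e^Y\le N$.

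We estimate $\mathbb E\,u^\top Yu$ from both sides. By (4) and (5),

$$\mathbb E\,u^\top Yu=\theta\operatorname{tr}G-\tfrac\theta2\operatorname{tr}\big(G\,\mathbb Euu^\top\big)\ge\tfrac\theta2\operatorname{tr}G .$$

By (4) and the inequality $x_+\le e^x$,

$$u^\top Yu\le\ell\|u\|^2+e^\ell\big(\lambda_{\max}(Y)-\ell\big)_+\le\ell\|u\|^2+\operatorname{tr}e^Y .$$

The right-hand side has expectation at most $N(\ell+1)$. Thus $\operatorname{tr}G\le2N(\ell+1)/\theta\le C\epsilon^2N\ell^2$. ∎

### A.2 Likelihood Ratios under Feedback

Fix the seed of a design rule. Given the past, $y_j$ follows the usual GP predictive distribution at $x_j$. The density of $y$ is therefore $q(y)=\mathcal N(y;0,\Sigma)$, with $\Sigma=LL^\top$ evaluated at the realized inputs. The entries of $z=L^{-1}y$ are the standardized prediction errors, so each $z_j$ is standard normal and independent of $y_1,\dots,y_{j-1}$.

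**Lemma A.3.** Let $\tilde q$ and $\tilde\Sigma$ belong to a second kernel under the same rule. Suppose that $M=L^{-1}\tilde\Sigma L^{-\top}-\mathbf I$ always satisfies $\|M\|\le\rho\le1/2$. Then $Z=\frac12(z^\top Mz-\operatorname{tr}M)$ satisfies, under $q$,

$$\log\frac q{\tilde q}\le\|Mz\|^2-Z,\qquad\mathbb EZ=0,\qquad\mathbb EZ^2\le\mathbb E\|Mz\|^2 .$$

Moreover, the total variation distance between $q$ and $\tilde q$ is at most $\rho\sqrt N$.

*Proof.* We have

$$2\log(q/\tilde q)=z^\top\big((\mathbf I+M)^{-1}-\mathbf I\big)z+\log\det(\mathbf I+M).$$

The first claim follows from $(\mathbf I+M)^{-1}\preceq\mathbf I-M+2M^2$ and $\log\det(\mathbf I+M)\le\operatorname{tr}M$.

Since $L^{-1}$ is lower triangular, the leading $j\times j$ block of $M$ depends only on $x_1,\dots,x_j$. It is thus determined before $z_j$ is drawn, and so is $b_j=\sum_{l<j}M_{jl}z_l$. Consequently,

$$Z=\sum_j\big[b_jz_j+\tfrac12M_{jj}(z_j^2-1)\big]$$

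is a sum of martingale differences, with $\mathbb EZ=0$ and $\mathbb EZ^2=\sum_j\mathbb E[b_j^2+\frac12M_{jj}^2]$.

For the same reason, the terms of $(Mz)_j=b_j+\sum_{l\ge j}M_{jl}z_l$ are orthogonal. Hence $\mathbb E(Mz)_j^2\ge\mathbb E[b_j^2+M_{jj}^2]$, which proves the third claim. Finally, the Kullback–Leibler divergence is at most $\mathbb E\|Mz\|^2\le\rho^2N$, and Pinsker's inequality applies. ∎

### A.3 Lower Bound

Step 1 uses the description-length argument of Dwork et al. (2015). Step 3 is a packing argument of Fano type.

**Proof of Theorem 3.2.** Condition on the seed, and put $w=c_0\sqrt{\log d/n_+}$ for a small constant $c_0$. Then $w\le c_0/\log d$. Lemma 3.1 applies with $\ell=4\kappa\log d$. For $c_0$ small enough, every design and every $\vartheta\in\Theta$, it gives

$$\|M_i\|\le\tfrac12,\qquad\|G\|\le\Gamma:=C_3w^2d,\qquad\operatorname{tr}G\le\Gamma\,\frac{N\log^2d}d ,$$

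where $C_3$ does not depend on $c_0$.

*Step 1: the value of feedback.* Condition on the true $\vartheta$, and let $W=\sum_i\|M_iz\|^2=z^\top Gz$. Since $W\le\Gamma\|z\|^2$, we have $\mathbb Ee^{W/(4\Gamma)}\le2^{N/2}$.

For a second bound, consider each of the at most $2^F$ input lists $X$ that the rule can produce. Let $W_X$ be the value of $W$ computed from $X$ and the outputs $f(X)+\varepsilon$. It is a quadratic form in a standard normal vector, with a deterministic matrix $G_X$. Since $(1-2x)^{-1/2}\le e^{2x}$ on $[0,1/4]$,

$$\mathbb Ee^{W_X/(4\Gamma)}\le e^{\operatorname{tr}G_X/(2\Gamma)}\le e^{N\log^2d/d}.$$

As $W$ equals one of the $W_X$, we may sum over $X$. Together, the two bounds give $\mathbb Ee^{W/(4\Gamma)}\le e^{n_+}$.

Choose $c_0$ so small that $8\Gamma n_+=8C_3c_0^2\,d\log d\le d\log d/48$. By the inequalities of Jensen and Markov,

$$\mathbb EW\le\frac{d\log d}{48},\qquad\mathrm P\Big(W>\frac{d\log d}{48}\Big)\le e^{-n_+}. \tag{7}$$

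*Step 2: the posterior is flat in most directions.* Let $Z_i$ be the variable of Lemma A.3 for $M_i$. We discard three kinds of indices $i$.

- Those with $\|M_iz\|^2>\frac14\log d$. By (7), there are at most $d/12$ of them, except with probability $e^{-n_+}$.
- Those with $|Z_i|>\frac14\log d$. By Lemma A.3 and (7), their expected number is at most $16\,\mathbb EW/\log^2d\le d/(3\log d)$.
- Those with $\vartheta_i+w>b$. Under the hyperprior, their expected number is at most $dAw/(b-a)\le Cd/\log d$.

By Markov's inequality, at most $d/4$ indices are discarded, with probability at least $1-C/\log d$ under the joint law of $(\vartheta,\mathcal D)$. For each remaining index, Lemma A.3 and Assumption 2.2 give

$$p(\vartheta+we_i\mid\mathcal D)\ge\frac{p(\vartheta\mid\mathcal D)}{A\sqrt d}. \tag{8}$$

Let $E=E(\mathcal D)$ be the set of $\vartheta\in\Theta$ at which (8) holds for at least $3d/4$ indices, and let $\Pi$ be the posterior measure. We have shown that $\mathbb E\,\Pi(E^c)\le C/\log d$.

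*Step 3: narrow boxes have little mass.* Let $Q$ be a box for which the set $S$ of sides shorter than $w$ has at least $d/2$ elements. The translates $Q+we_i$, $i\in S$, are pairwise disjoint. Each point of $Q\cap E$ satisfies (8) for at least $d/4$ indices in $S$. Therefore

$$1\ge\sum_{i\in S}\Pi(Q+we_i)\ge\frac{\sqrt d}{4A}\,\Pi(Q\cap E).$$

It follows that $\Pi(Q)\le4A/\sqrt d+\Pi(E^c)$ for all such boxes simultaneously. By Markov's inequality, this is less than $1-\delta$ with probability at least $1-C/\log d$.

On that event, every box in $\mathcal P_\delta$ has at least $d/2$ sides of length at least $w$. Each of them satisfies $\log(\vartheta_i''/\vartheta_i')\ge w/b$, so $\log\gamma\ge dw/(4b)$. ∎

### A.4 Upper Bounds

**Lemma A.4.** Let $Q(\mathcal D)\subseteq\Theta$ be a box with sides at most $w$, and suppose that $\mathrm P(\vartheta\notin Q\mid\vartheta)\le C/d$ for each $\vartheta\in\Theta$. Then, with probability at least $1-C/(\delta d)$, we have $Q\in\mathcal P_\delta$, and every solution of (2) satisfies $\log\gamma\le dw/(2a)$.

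*Proof.* We have $\mathbb E\,\Pi(Q^c)\le C/d$, so Markov's inequality gives the first claim. A solution of (2) then satisfies $\|\vartheta''-\vartheta'\|_1\le\sqrt d\,\|\vartheta''-\vartheta'\|_2\le dw$. It remains to note that $2\log\gamma\le\|\vartheta''-\vartheta'\|_1/a$. ∎

**Proof of Theorem 3.3.** By Lemma A.4, it suffices to construct a confidence box.

*Step 1: independent blocks.* A Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of $\{\pm\frac12\}^d$. Greedy selection therefore gives at least $e^{d/8}\ge N$ centers in this set, at mutual Euclidean distance at least $\sqrt d/2$.

Every offset $v/2$ that we use has maximum norm at most $1/2$ and Euclidean norm at most 1. So all inputs lie in $[-1,1]^d$, and covariances between different blocks are at most $\phi(cd)$. Setting them to zero corresponds to $\|M\|\le N\phi(cd)/\sigma_n^2$ in Lemma A.3. If $\phi$ decays rapidly, this changes the law of the data by at most $1/d$ in total variation. If $\mathcal X=\mathbb R^d$, the same is achieved by placing the centers far enough apart.

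From now on we treat the blocks as independent. Within a block, the kernel is $\phi(\sum_i\lambda_i(v_i-v_i')^2)$, where $\lambda_i=1/(4\vartheta_i^2)$ lies in $[\lambda_-,\lambda_+]=[1/(4b^2),1/(4a^2)]$. It suffices to locate $\lambda$.

For $j\ne l$, the four pairs $(\pm e_j,\pm e_l)$ have the same covariance. Hence the differences $\Delta_j$ are independent, and

$$\Delta_j\sim\mathcal N\big(0,s(\lambda_j)^2\big),\qquad s(\lambda)^2=2\big(1+\sigma_n^2-\phi(4\lambda)\big).$$

On $(0,\infty)$ the function $\phi$ is smooth, with $\phi'<0$ and $\phi''>0$. Thus $c\le s\le2$ and $s'\ge c$ on $[\lambda_-,\lambda_+]$.

*Step 2: the case $F\le8N/d$.* Use $B=\lfloor N/(2d)\rfloor$ blocks, and measure $\Delta_1,\dots,\Delta_d$ in each. By Lemma A.2, with probability at least $1-1/d$, the average of $|\Delta_j|$ over the blocks is within $C\sqrt{\log d/B}$ of $\sqrt{2/\pi}\,s(\lambda_j)$ for all $j$. Since $s'\ge c$ and $B\ge c\,n_-$, this gives the required box without feedback.

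*Step 3: the peak profile.* Now let $F>8N/d$, so that $F>32$. Run the design of Section 4 with $B$ blocks of each type, where

$$m=\min\{\lfloor d/2\rfloor,\lfloor F/2\rfloor\},\qquad B=\min\{\lfloor N/(4d)\rfloor,\lfloor F/(2m)\rfloor\}.$$

This uses at most $4dB\le N$ measurements and $2mB\le F$ bits. Moreover, $m\ge4$, $B\ge1$ and $mB\ge c\min\{N,F\}\ge c\,n_-$.

Consider a block of type $I$. For $j\in J$, set

$$q_j^\pm=\frac1m\sum_{l\in J}\lambda_l+\lambda_j\pm\frac{2\lambda_j}{\sqrt m},\qquad h_j(t)=\frac{\phi(q_j^-+t)-\phi(q_j^++t)}{s(\lambda_j)}.$$

Fix signs $\chi_j$ and a coordinate $i\in I$. The measurement at $m^{-1/2}\sum_j\chi_je_j+\sqrt\tau\,e_i$ has covariance $\chi_jh_j(t)$ with the standard normal variable $\zeta_j=\Delta_j/s(\lambda_j)$, where $t=\tau\lambda_i$. The design takes $\chi_j=\operatorname{sign}(\zeta_j)$. Conditioning on $(\zeta_j)_{j\in J}$ therefore shows that $y(v^\star+\sqrt\tau\,e_i)$ has the law of

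$$\sum_{j\in J}h_j(t)\,|\zeta_j|+\Big(1+\sigma_n^2-\sum_{j\in J}h_j(t)^2\Big)^{1/2}\zeta_0 ,$$

where $\zeta_0$ is a further independent standard normal variable. This is a $\sqrt2$-Lipschitz function of a standard normal vector. Its mean is $\sqrt m\,\Psi_\lambda(t)$, where

$$\Psi_\lambda(t)=\sqrt{\frac2{\pi m}}\sum_{j\in J}h_j(t).$$

For $t\in[0,\lambda_+]$, all arguments of $\phi$ lie in $[\lambda_-,4\lambda_+]$, and $q_j^+-q_j^-=4\lambda_j/\sqrt m$. The mean value theorem and $\phi''>0$ give

$$\Psi_\lambda'\le-c,\qquad|\Psi_\lambda^{(\kappa)}|\le C\qquad\text{on }[0,\lambda_+]. \tag{9}$$

*Step 4: a confidence set.* For each type of block, we form two kinds of statistics. The first is each probe, divided by $\sqrt m$ and averaged over the $B$ blocks. The second is the average of all $mB$ values $|\Delta_j|$, whose mean is

$$V_J(\lambda)=\sqrt{\frac2\pi}\,\frac1m\sum_{j\in J}s(\lambda_j).$$

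There are at most $2d+2$ statistics in total. By Lemma A.2, with probability at least $1-1/d$, all are within $\eta=C\sqrt{\log d/(mB)}$ of their means.

Let $\mathcal C$ be the set of parameters under which all means are within $\eta$ of the observed statistics. We show that any $\lambda,\tilde\lambda\in\mathcal C$ satisfy $\|\lambda-\tilde\lambda\|_\infty\le C\eta$. The smallest box containing $\mathcal C$ is then the required confidence box. If $\mathcal C$ is empty, we take an arbitrary point.

*Step 5: ratios within a half.* Fix $I$, and put $R(\tau)=\Psi_\lambda(\tau\lambda_r)$ and $\tilde R(\tau)=\Psi_{\tilde\lambda}(\tau\tilde\lambda_r)$. The probes along $e_r$ give $|R-\tilde R|\le2\eta$ on the grid $\{1/T,\dots,1\}$.

For any $\tau\in[0,1]$, apply Lagrange interpolation to $R-\tilde R$ at the $\kappa$ nearest grid points. By (9) and $\eta\ge N^{-1/2}\ge d^{-\kappa}$,

$$\sup_{[0,1]}|R-\tilde R|\le C(\eta+T^{-\kappa})\le C\eta .$$

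For $i\in I$, the numbers $\tau_i=\tau_*\lambda_i/\lambda_r$ and $\tilde\tau_i=\tau_*\tilde\lambda_i/\tilde\lambda_r$ lie in $[\tau_*^2,1]$. The probe along $e_i$ gives $|R(\tau_i)-\tilde R(\tilde\tau_i)|\le2\eta$. Using (9) again,

$$c\,|\tau_i-\tilde\tau_i|\le|R(\tau_i)-R(\tilde\tau_i)|\le C\eta .$$

With $\alpha=\log(\tilde\lambda_r/\lambda_r)$, we conclude that $|\log(\tilde\lambda_i/\lambda_i)-\alpha|\le C_4\eta$ for all $i\in I$.

*Step 6: the common scale.* Suppose that $|\alpha|>2C_4\eta$. Then the differences $\tilde\lambda_i-\lambda_i$, $i\in I$, all have the sign of $\alpha$ and modulus at least $c|\alpha|$. The blocks of the other type climb along a set $J'\subseteq I$. Since $s'\ge c$,

$$2\eta\ge|V_{J'}(\tilde\lambda)-V_{J'}(\lambda)|\ge c|\alpha| .$$

Thus $|\alpha|\le C\eta$ in all cases. Applying this to both halves gives $\|\lambda-\tilde\lambda\|_\infty\le C\eta$. ∎

**Proof of Corollary 3.4.** By Theorem 3.2, achieving $\gamma\le2$ with probability $1/2$ requires $n_+\ge c_1d^2\log d$. This forces $N\ge c\,d^2\log d$. If $F\le\frac{c_1}2d^2\log d$, it also forces $N\ge c\,d^3/\log d$. By Theorem 3.3, $n_-\ge Cd^2\log d$ is sufficient. The resulting sample sizes are at most $d^\kappa$, because $\kappa\ge4$. ∎

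**Proof of Theorem 3.6.** For each coordinate $i$, use $B=\lfloor N/(dH)\rfloor$ blocks. Each consists of $H$ points at spacing $a/\sqrt H$ on a line parallel to $e_i$. Note that $BH\ge N/(2d)\ge\log d$. The covariance matrix of such a block is $S_t=R_t+\sigma_n^2\mathbf I$, where

$$(R_t)_{jl}=e^{-t(j-l)^2/(2H)},\qquad0\le j,l<H,\qquad t=a^2/\vartheta_i^2\in[\tau_*,1].$$

These matrices are nonsingular and continuous in $t$. If the blocks are far enough apart, the data are therefore within $1/d$ in total variation of independent blocks, uniformly in $\vartheta$. We treat the blocks as independent.

*Step 1: the determinant.* We use the Vandermonde structure of $R_t$; explicit formulas of this kind appear in Loh & Lam (2000). Write $R_t=DVD$, where $D=\operatorname{diag}(e^{-tj^2/(2H)})$, $V_{jl}=\omega_j^{\,l}$ and $\omega_j=e^{tj/H}\in[1,e]$. Then

$$\det R_t=\prod_{j<l}\big(1-e^{-t(l-j)/H}\big).$$

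For $x\in(0,1]$ and $t\le1$, the derivative of $\log(1-e^{-tx})$ in $t$ is $x/(e^{tx}-1)\ge1/2$. Hence

$$\frac d{dt}\log\det R_t\ge\frac{H^2}8. \tag{10}$$

The columns of $V^{-1}$ are the coefficient vectors of the Lagrange polynomials for the nodes $\omega_j$. The $j$-th has $\ell_1$ norm at most

$$\prod_{l\ne j}\frac{1+\omega_l}{|\omega_j-\omega_l|}\le\frac{(4H/\tau_*)^{H-1}}{j!\,(H-1-j)!}\le e^{CH}.$$

Since $\|D^{-1}\|\le e^{H/2}$, we obtain $\|R_t^{-1}\|\le e^{C_0H}$, which defines $C_0$. The assumption on $\sigma_n$ now gives

$$0\le\log\det S_t-\log\det R_t\le H/N. \tag{11}$$

*Step 2: testing.* Put $x=\sqrt{\log d/(BH)}\in[N^{-1/2},1]$ and $\eta=C_5x/H$, with $C_5\ge32$. Let $|t-t'|\ge\eta$, and let $\varrho_1,\dots,\varrho_H$ be the logarithms of the eigenvalues of $S_t^{-1}S_{t'}$. By (10) and (11), their mean has modulus at least $H\eta/8-1/N\ge C_5x/16$.

The function $\log\cosh y$ is convex and even, and it is at least $\frac14\min\{y^2,|y|\}$. The Hellinger affinity between the laws of the $B$ blocks under $t$ and $t'$ is therefore

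$$\prod_j\cosh(\varrho_j/2)^{-B/2}\le\cosh(C_5x/32)^{-BH/2}\le e^{-C_5x^2BH/256}=d^{-C_5/256}.$$

This bounds the probability under $t$ that the likelihood at $t'$ is at least the likelihood at $t$.

*Step 3: estimation.* Maximize the likelihood over a grid in $[\tau_*,1]$ of mesh $(dN)^{-2}$, which has at most $2d^{2\kappa+2}$ points. Suppose first that the true $t$ is a grid point. For $C_5$ large, a union bound shows that the error is less than $\eta$ with probability at least $1-d^{-2}$.

For general $t$, let $t'$ be the nearest grid point. Lemma 3.1, applied to one block with $\ell=CH$, gives $\|M\|\le CH|t-t'|$. By Lemma A.3, the laws of the $B$ blocks under $t$ and $t'$ differ by at most $Cd^{-2}$ in total variation.

Thus each of the $d$ parameters is estimated to within $2\eta$, except with probability $Cd^{-2}$. Since $\eta\le CH^{-1}\sqrt{d\log d/N}$, a union bound and Lemma A.4 complete the proof. ∎
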